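# Asymptotic Limits of Model-Free Obfuscation in Bayesian Time Series Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymized data trace can be re-identified by matching it to the earlier behavior of its owner. We ask when a user who does not know her own statistical model can prevent this by changing a vanishing fraction of her data points. Each user is governed by a Markov chain of unbounded order, in which the influence of the symbol $k$ steps back decays as $e^{-\gamma k}$. She releases a trace of length $m$, and the adversary holds a training trace of length $m^\beta$, where $1<\beta\le\infty$. Under the interpolated Markov prior, we prove a sharp threshold at the entropy rate $4\gamma/\min(\beta,2)$. Below it, one polynomial-time mechanism, run by each user on her own trace, hides her among $n^{1-o(1)}$ of the $n$ users. Above it, one polynomial-time attack defeats every mechanism of vanishing distortion, even a centralized one that knows the prior.

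## I. Introduction

Connected devices report long sequences of locations, measurements and actions. Replacing names by pseudonyms gives little protection, because each sequence carries the statistical fingerprint of its owner [1]. A privacy-preserving mechanism therefore also obfuscates the data. To keep the data useful, it should change few points. To be practical, it should not require the user's true model.

Takbiri, Goeckel, Houmansadr and Pishro-Nik [2], extending [3], studied anonymization when the adversary has observed traces of length $m$ and training traces of length $l$. For i.i.d. and Markov users with $d$ free parameters, they showed that anonymity is lost when both lengths significantly exceed $n^{2/d}$. This threshold shrinks to $n^{o(1)}$ as the order of the chain grows, so users with long memory must rely on obfuscation.

Less is known about obfuscation. The analysis in [4] gives achievability for i.i.d. users, but only a converse for Markov users, and it concerns one family of noise channels. The model-free mechanisms of [5] protect against searches for fixed patterns. Barni and Tondi [6] characterize distortion-limited impersonation for memoryless sources, and Ye et al. [7] hide the initial state of a known Markov chain.

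In this paper, we determine which users with unknown, unbounded memory can be anonymized at vanishing distortion. Let $h$ be a user's entropy rate and $\gamma$ the decay rate of her memory. For $l=m^\beta$ with $\beta>1$, the answer is decided by comparing $h$ with

$$h_\beta=\frac{4\gamma}{\min(\beta,2)}. \tag{1}$$

The result differs from earlier ones in three ways. First, one mechanism works without knowing the user's model, its order, the prior or $l$. Second, the converse covers all mechanisms, including a trusted curator who edits all the traces jointly. Third, the boundary in the $m$–$l$ plane no longer involves $n$. For $2\gamma<h<4\gamma$ it is the curve $l=m^{4\gamma/h}$, so a longer released trace helps the user.

Here is a heuristic for (1). A trace of length $m$ visits the typical contexts of length below $k=(\log m)/h$ many times, and the user can erase what they reveal. She cannot erase the longer contexts, each of which biases the next symbol by about $e^{-\gamma k}=m^{-\gamma/h}$. An adversary who knows these biases has signal-to-noise ratio $m^{1-2\gamma/h}$. One who must learn them sees about $l$ coincidences of contexts between the two traces, and has ratio $l\,m^{-4\gamma/h}$. Identification needs both ratios to be large.

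Our mechanism builds on two known ideas. The uniform law on a type class is the basis of universal simulation [8], [9], and context-tree types are studied in [10]. The sequential coupling and its analysis follow Marton [11] and Bressaud, Fernández and Galves [12]. Our attack is related to the coincidence statistics used in large-alphabet classification [13].

Section II gives the framework, and Section III constructs the mechanism. Section IV treats arbitrary priors. Section V proves the sharp threshold for the interpolated Markov model, and Section VI concludes.

## II. Framework

There are $n$ users, with data points in $\mathcal A=\{0,\dots,r-1\}$. User $u$ generates an actual trace $\mathbf X_u$ of length $m$ and a training trace $\mathbf W_u$ of length $l$. Throughout, $n\to\infty$, $m\to\infty$ and $\log n=m^{o(1)}$. For example, $m$ may be any positive power of $n$.

Logarithms are natural. We write $\|p-q\|$ for total variation distance, $D(p\|q)$ for relative entropy and $d_H$ for Hamming distance. The letter $C$ denotes constants that depend only on fixed parameters. "With high probability" (w.h.p.) means with probability tending to one.

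### A. Models and Metrics

***Data Points Model:*** A *past* is a left-infinite sequence, with the most recent symbol on the right. A *profile* $g$ gives the law $g(\cdot|a)$ of the next symbol after each past $a$. Every trace is preceded by the all-zero past.

Fix $0<\eta<1/r$, $C_0\ge1$ and $\lambda=e^{-\gamma}\in(0,1)$. Let $\mathcal G$ be the set of profiles such that $g(i|a)\ge\eta$ for all $i,a$, and

$$\|g(\cdot|a)-g(\cdot|a')\|\le C_0\lambda^k\quad\text{whenever $a$ and $a'$ share their last $k$ symbols.}$$

The profiles $g_u$ are drawn independently from a prior on $\mathcal G$. Given $g_u$, the traces $\mathbf X_u$ and $\mathbf W_u$ are independent and governed by $g_u$. We allow $l=\infty$, which means $\mathbf W_u=g_u$.

***Obfuscation Mechanism:*** A mechanism is a randomized map from $\mathbf X=(\mathbf X_1,\dots,\mathbf X_n)$ to traces $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_n)$ of length $m$. It may depend on the prior, but it sees neither the profiles nor $\mathbf W$. It is *local* if each user processes her own trace independently.

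Mechanisms are assumed to treat users symmetrically, which amounts to choosing the target user at random. The *distortion* is $\mathbb E\,d_H(\mathbf X_1,\mathbf Z_1)/m$.

***Anonymization Mechanism:*** A uniform random permutation $\Pi$ assigns pseudonyms, and $\mathbf Y_{\Pi(u)}=\mathbf Z_u$.

***Adversary Model:*** The adversary knows the prior and the mechanism, and observes $\mathbf W$ and $\mathbf Y$.

**Definition 1.** The users in a set $B\subseteq\mathcal G$ have *no privacy* if some estimator satisfies $\mathbb P(\hat\Pi(1)\ne\Pi(1),\,g_1\in B)\to0$.

At vanishing distortion, such an adversary also recovers all but a vanishing fraction of the user's data points.

**Definition 2.** As in [2], user 1 has *perfect anonymity* if $H(\Pi(1)|\mathbf W,\mathbf Y)\to\infty$. The users in $B$ have *full anonymity* if, for every $\alpha>0$ and every list $\mathcal L(\mathbf W,\mathbf Y)$ of at most $n^{1-\alpha}$ pseudonyms,

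$$\mathbb P(\Pi(1)\in\mathcal L,\ g_1\in B)\to0.$$

Taking the list of pseudonyms with posterior probability at least $n^{\alpha-1}$ shows that full anonymity implies

$$H(\Pi(1)|\mathbf W,\mathbf Y)\ge(\mathbb P(g_1\in B)-o(1))\log n. \tag{2}$$

### B. Properties of Profiles

For a word $c$, let $g[c]$ be the probability that a trace begins with $c$. Put

$$\Delta(g,\nu)=\sup_{i,a}\left|\log\frac{g(i|a)}{\nu(i|a)}\right|.$$

For a trace $x$, let $N_x(c,i)$ count the times $t$ at which the past ends in $c$ and $x(t)=i$. Put $N_x(c)=\sum_iN_x(c,i)$, and say that $c$ *occurs* in $x$ if $N_x(c)>0$.

**Lemma 1.** There is a constant $C_1$ such that the following hold for $g\in\mathcal G$.

(a) After any past, the probability of emitting $c$ next is within a factor $C_1$ of $g[c]$. Changing one symbol of $c$ changes $g[c]$ by a factor of at most $C_1/\eta$.

(b) For each $\varepsilon>0$ there is a finite set $\mathcal N_\varepsilon\subset\mathcal G$ of finite-order chains, not depending on $g$, with $\min_{\nu\in\mathcal N_\varepsilon}\Delta(g,\nu)\le\varepsilon$.

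(c) There is an entropy rate $h(g)\in[\eta,\log r]$ with the following property. For each $\varepsilon>0$, the words $c\in\mathcal A^k$ with $|\log g[c]+kh(g)|>\varepsilon k$ have total probability exponentially small in $k$.

(d) In a trace $x$ of length $M$, the count $N_x(c)$ stochastically dominates a binomial variable with parameters $\lfloor(M-1)/|c|\rfloor$ and $g[c]/C_1$.

*Proof.* If two pasts share their last $k$ symbols, the logarithms of their transition probabilities differ by at most $C_0\lambda^k/\eta$. Summing over $k$ gives (a). Cutting the trace into blocks then gives (d).

For (b), replace all but the last $k$ symbols of the past by zeros. This *truncation* stays in $\mathcal G$ and is within $C_0\lambda^k/\eta$ of $g$. The order-$k$ members of $\mathcal G$ form a compact set, so they have a finite net.

For (c), a continuous positive profile admits a stationary ergodic process with those transition probabilities [14]. By (a), its word probabilities are within a factor $C_1$ of $g[\cdot]$. The Shannon–McMillan–Breiman theorem therefore gives (c) with probability $o(1)$.

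To make this exponential, cut $c$ into blocks of a large fixed length. By (a), $\log g[c]$ is the sum of the blocks' log-probabilities, up to $\log C_1$ per block. Each block is atypical with arbitrarily small conditional probability, and contributes at most $\log(1/\eta)$ per symbol. Azuma's inequality finishes the proof. ∎

## III. The Mechanism

We drop the user index when discussing one user.

### A. Distortion Analysis

Let $T$ be a function of the trace with $|T|$ possible values. Call its level sets *classes*. Let $\mathcal N\subset\mathcal G$ be a finite set such that $\nu[\cdot]$ is constant on classes for each $\nu\in\mathcal N$.

The mechanism first selects the $\nu\in\mathcal N$ that maximizes $\nu[\mathbf X]$, breaking ties in a fixed order. Thus $\nu$ is a function of $T(\mathbf X)$. For $t=1,\dots,m$, it then forms two distributions:

- $q_t$, the law of the $t$-th symbol of a uniform member of the class of $\mathbf X$, given that its first $t-1$ symbols agree with $\mathbf X$;
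- $\nu_t$, the law that $\nu$ assigns to the next symbol after $Z(1),\dots,Z(t-1)$.

It sets $Z(t)=X(t)$ with probability $\min\{1,\nu_t(X(t))/q_t(X(t))\}$. Otherwise it draws $Z(t)$ from the normalization of $(\nu_t-q_t)_+$.

**Lemma 2.**

(a) If the input is uniform on a class, the output has law $\nu[\cdot]$.

(b) If the input is governed by $g\in\mathcal G$, and $\Delta(g,\nu_0)\le\varepsilon\le1$ for some $\nu_0\in\mathcal N$, then the distortion is at most $C\big(\varepsilon+\sqrt{(\log|T|)/m}\big)$.

*Proof.* Each step is the maximal coupling that carries $q_t$ to $\nu_t$. This proves (a).

For (b), let $q'_t$ be the true law of $X(t)$ given $T$ and the earlier inputs. The earlier outputs carry no further information about $X(t)$. Let $\nu'_t$ be the law that $\nu$ assigns after the past of $\mathbf X$.

Let $A_t$ be the length of the common suffix of the input and output pasts, so that $A_1=\infty$. Put $\omega_j=\min(1-\eta,C_0\lambda^j)$. The conditional probability $\pi_t$ of a change at time $t$ satisfies

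$$\pi_t\le\|q'_t-q_t\|+\|q_t-\nu_t\|\le e_t+\omega_{A_t},\qquad e_t=2\|q'_t-q_t\|+\|q'_t-\nu'_t\|.$$

Define $\Phi(j)=\prod_{i\ge j}(1-\omega_i)$ and $\Phi(\infty)=1$. Note that $\Phi(0)>0$. The conditional mean of $\Phi(A_{t+1})$ is

$$\pi_t\Phi(0)+(1-\pi_t)\Phi(A_t+1)\ge\pi_t\Phi(0)+\Phi(A_t)-e_t.$$

Summing over $t$ gives $\Phi(0)\sum_t\mathbb E\pi_t\le\sum_t\mathbb Ee_t$.

By the chain rule and the choice of $\nu$,

$$\sum_t\mathbb E\,D(q'_t\|\nu'_t)=H(T)+\mathbb E\log\frac{g[\mathbf X]}{\nu[\mathbf X]}\le\log|T|+2m\varepsilon^2.$$

The same bound holds for $\sum_t\mathbb E\,D(q'_t\|q_t)$, because $\nu[\mathbf X]$ is at most the reciprocal of the size of the class. Pinsker's and Jensen's inequalities now give (b). ∎

### B. The Statistic

We use a context-tree type whose depth adapts to the trace. Put $\tau=\log^4m$. Let $\hat K(x)$ be the smallest $k$ such that more than $m/\tau$ words of length $k$ occur in $x$, or $\infty$ if there is none.

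Call a word $c$ *inner* if it occurs in $x$, has $|c|<\log^2m$, and satisfies

$$|c|<\hat K(x)\quad\text{or}\quad N_x(c)>\tau.$$

The *recorded* words are the empty word and the words $ic$ with $c$ inner and $i\in\mathcal A$. Suffixes of inner words are inner, so inner words are recorded. Let $T(x)$ list the counts $N_x(c,i)$ of the recorded words, in order of length. These counts determine, one length at a time, which words are inner.

A set of words is *suffix-closed* if it contains every suffix of its members. For a finite suffix-closed set $\mathcal S$, call $x$ *$\mathcal S$-complete* if every word of $\mathcal S$ that occurs in $x$ is inner.

**Lemma 3.**

(a) $\log|T|=O(m/\log m)$.

(b) If $x$ is $\mathcal S$-complete, so is every member of its class. If, in addition, a profile $\bar g$ depends only on the longest suffix of the past in $\mathcal S$, then $\bar g[\cdot]$ is constant on that class.

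(c) The laws $q_t$ can be computed in time polynomial in $m$.

*Proof.* There are at most $m/\tau$ inner words of each length. The list therefore has $O(m/\log^2m)$ entries, each in $\{0,\dots,m\}$. This gives (a).

For (b), a word of $\mathcal S$ that occurs in $x$ is recorded. If a word of $\mathcal S$ does not occur, its shortest non-occurring suffix is recorded with count zero. Hence all members of the class have the same counts on $\mathcal S$. These counts determine $\bar g[\cdot]$.

For (c), deleting the last symbol of a word cannot decrease its count, so it preserves being inner. Define the state of a past to be its shortest non-inner suffix. The next state is then a function of the current state and the next symbol.

The class of $x$ is the set of walks from the initial state of this automaton that use each labeled edge a prescribed number of times. Whittle's formula [15] counts the completions of any initial segment by a determinant of polynomial size. ∎

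Let $\mathsf M_\varepsilon$ denote the mechanism with this $T$ and with $\mathcal N=\mathcal N_\varepsilon$. For fixed $k$ and large $m$, every trace is complete for the words of length at most $k$. So $\nu[\cdot]$ is constant on classes for each $\nu\in\mathcal N_\varepsilon$, as required.

By Lemmas 2 and 3, $\mathsf M_\varepsilon$ is local, runs in polynomial time, and has distortion at most $C\varepsilon+o(1)$ for every profile in $\mathcal G$.

### C. A Criterion for Anonymity

**Lemma 4.** Let every user run the mechanism of Section III-A. Suppose that we can construct, jointly with $(g,\mathbf W,\mathbf X)$, a variable $\theta$, a trace $\bar{\mathbf X}$, and an event $\Gamma$ determined by $(\theta,T(\bar{\mathbf X}))$, with the following property. On $\Gamma$, the law of $\bar{\mathbf X}$ given $(\theta,\mathbf W,T(\bar{\mathbf X}))$ is uniform on its class.

Put $G=\Gamma\cap\{\mathbf X=\bar{\mathbf X}\}$. Then every list of at most $\Lambda\ge1$ pseudonyms satisfies

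$$\mathbb P(\Pi(1)\in\mathcal L,\ G_1)\le7\sqrt{|\mathcal N|\Lambda/n}.$$

*Proof.* Run the mechanism on $\bar{\mathbf X}$ with the same random choices. On $G$ the two outputs agree. Lemma 2(a) gives, for every measurable set $E$ and every trace $z$,

$$\mathbb P(\mathbf W\in E,\ \mathbf Z=z,\ G)\le|\mathcal N|\;\mathbb P(\mathbf W\in E)\,Q(z),\qquad Q(z)=\frac1{|\mathcal N|}\sum_{\nu\in\mathcal N}\nu[z]. \tag{3}$$

By symmetry, each user $u$ has a list $\mathcal L_u$ with the same success probability as $\mathcal L$. Let $J$ count the users for whom $G_u$ holds and $\Pi(u)\in\mathcal L_u$.

Fix a set of $j$ users. By (3), at the cost of a factor $|\mathcal N|^j$, we may replace their outputs by independent samples from $Q$. Given the observations and the other users' pseudonyms, the $j!$ assignments of the remaining pseudonyms are then equally likely. At most $\Lambda^j$ of them agree with the lists. Hence

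$$\mathbb P(J\ge j)\le\binom nj\frac{(|\mathcal N|\Lambda)^j}{j!}\le\left(\frac{e^2n|\mathcal N|\Lambda}{j^2}\right)^j.$$

For $j=\lceil6\sqrt{n|\mathcal N|\Lambda}\rceil$, this is at most $4^{-j}\le1/n$. Therefore $\mathbb EJ\le7\sqrt{n|\mathcal N|\Lambda}$. Dividing by $n$ proves the lemma. ∎

## IV. Markov Models with an Arbitrary Prior

### A. First-Order Chains

We begin with the Markov model of [2], with all transitions positive, so that $d=r(r-1)$. In [4], symmetric noise at a level significantly below $n^{-1/d}$ is shown to leave no privacy for long traces. The next theorem shows that our coupling gives anonymity just above that level.

**Theorem 1.** For any prior on first-order chains with transition probabilities at least $\eta$, if

- $m\ge n^{2/d}$ and $l\le\infty$ is arbitrary;
- $0<\alpha<1/d$;

then a local mechanism with distortion $O(n^{-1/d+\alpha})$ gives user 1 perfect anonymity.

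*Proof.* Let $T$ be the table of transition counts, so that $\log|T|=O(\log m)$. Let $\mathcal N$ be an $\varepsilon$-net of these chains, with $\varepsilon=n^{-1/d+\alpha}$ and $|\mathcal N|=O(n^{1-d\alpha})$. Lemma 2 gives the distortion.

Lemma 4 applies with $\theta=g$, $\bar{\mathbf X}=\mathbf X$ and $\Gamma$ the sure event. Lists of size $n^{d\alpha/2}$ therefore fail w.h.p. As in (2), the conditional entropy is at least $(d\alpha/2-o(1))\log n$. ∎

### B. Chains of Unbounded Order

The next theorem shows that users of low entropy are safe even from an adversary who knows every profile.

**Theorem 2.** For any prior on $\mathcal G$, if

- the users run $\mathsf M_\varepsilon$, for any fixed $\varepsilon\in(0,1]$;
- $l\le\infty$ is arbitrary;

then the users with $h(g)<2\gamma$ have full anonymity.

*Proof.* Fix $h'<2\gamma$ and put $K=\lfloor(\log m)/h'\rfloor$. Let $\mathcal S$ be the set of words of length at most $K$, and let $\bar g$ be the truncation of $g$ to order $K$.

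The relative entropy between the length-$m$ laws of $g$ and $\bar g$ is at most

$$Cm\lambda^{2K}=O(m^{1-2\gamma/h'})\to0.$$

Given $g$, we can therefore couple $\mathbf X$ with a trace $\bar{\mathbf X}$ governed by $\bar g$, independently of $\mathbf W$, so that $\mathbf X=\bar{\mathbf X}$ w.h.p.

Now fix a profile with $h(g)<h'$, and a tolerance $\varepsilon'<h'-h(g)$ in Lemma 1(c). There are at most $e^{(h(g)+\varepsilon')K}=m^{1-\Omega(1)}$ typical words of length $K$. By Lemma 1(a) and (c), the expected number of times whose past ends in an atypical word is also $m^{1-\Omega(1)}$. So w.h.p. at most $m/\tau$ words of length $K$ occur, and

$$\hat K(\mathbf X)>K. \tag{4}$$

In that case $\mathbf X$ is $\mathcal S$-complete.

By Lemma 3(b), we may apply Lemma 4 with $\theta=g$ and $\Gamma=\{\bar{\mathbf X}\text{ is }\mathcal S\text{-complete}\}$. Dominated convergence gives $\mathbb P(G^c,\ h(g)<h')\to0$. Since $|\mathcal N_\varepsilon|$ is constant, the users with $h(g)<h'$ have full anonymity. Finally, let $h'\uparrow2\gamma$. ∎

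## V. Interpolated Markov Model

The Markov model of [2] draws transition probabilities from a density. We use the corresponding prior for unbounded order, based on the interpolation of Jelinek and Mercer [16].

Fix any density $f_P$ on the probability vectors whose entries are all at least $\eta$. For every finite word $c$, including the empty word, draw $p_c$ independently from $f_P$. Put

$$g(\cdot|a)=\sum_{j\ge0}w_j\,p_{a_j},\qquad w_j=(1-\lambda)\lambda^j, \tag{5}$$

where $a_j$ is the suffix of $a$ of length $j$. Then $g\in\mathcal G$. The entropy rate $h(g)$ varies from user to user.

For a word $c$, let $\zeta_c$ be the collection of all $p_v$ such that $v$ ends in $c$.

**Lemma 5.** Let $\mathcal B$ be a finite set of words such that every past ends in exactly one of them. Condition on $p_v$ for all proper suffixes $v$ of words in $\mathcal B$.

Given any initial segments of the user's traces, the $\zeta_c$ with $c\in\mathcal B$ are independent. A data point whose past ends in $c$ changes only the law of $\zeta_c$, and changes it by at most $\lambda^{|c|}/\eta$ in total variation.

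*Proof.* The probability of such a data point depends only on $\zeta_c$, so the likelihood factorizes. This probability is at least $\eta$, and it varies by at most $\sum_{j\ge|c|}w_j=\lambda^{|c|}$ as $\zeta_c$ varies. Bayes' rule gives the claim. ∎

### A. Perfect Anonymity Analysis

When the adversary must learn the profiles from data, the same mechanism protects users with up to twice the entropy allowed by Theorem 2.

**Theorem 3.** For the interpolated Markov model, if

- the users run $\mathsf M_\varepsilon$, for any fixed $\varepsilon\in(0,1]$;
- $l\le m^{\beta+o(1)}$, where $1\le\beta<2$;

then the users with $h(g)<4\gamma/\beta$ have full anonymity.

*Proof.* Fix $h'<4\gamma/\beta$ and $\sigma\in(0,1)$ with $\beta+2\sigma<4\gamma/h'$. Put

$$K=\lfloor(\log m)/h'\rfloor,\qquad L=\lceil(1/h'+1/\eta)\log m\rceil.$$

***First Step: A tree of contexts.*** Let $\tilde g$ be the conditional mean of $g$ given the vectors $p_c$ with $|c|\le k_1$. Since $\Delta(g,\tilde g)\le\lambda^{k_1}/\eta$, a large constant $k_1$ ensures that

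$$m^{-\sigma/2}\le g[c]/\tilde g[c]\le m^{\sigma/2}\qquad\text{for all }|c|\le L. \tag{6}$$

Let $\mathcal S$ consist of the words all of whose suffixes $v$ satisfy $|v|\le K$ or $\tilde g[v]\ge m^{-1+\sigma}$. These words are shorter than $L$, because $(1-\eta)^L\le1/m$.

Put $\theta=(p_c)_{c\in\mathcal S}$ and $\bar g=\mathbb E[g|\theta]$. The set $\mathcal S$ is determined by the vectors of length at most $k_1$, so given $\theta$ the remaining vectors are still independent with density $f_P$. The profile $\bar g$ depends only on the longest suffix of the past in $\mathcal S$.

Let $\mathcal B$ be the set of words outside $\mathcal S$ whose proper suffixes all lie in $\mathcal S$. Every past ends in exactly one of them. By (6), every $c\in\mathcal B$ and every $g$ consistent with $\theta$ satisfy

$$K<|c|\le L,\qquad g[c]\le m^{-1+3\sigma/2}. \tag{7}$$

***Second Step: Given $\theta$, the training trace is nearly useless.*** Let $\mathcal D_t=(\theta,\mathbf W,X(1),\dots,X(t))$. Let $s_c(t)$ be the total variation distance between the law of $\zeta_c$ given $\mathcal D_t$ and its prior law. Let $c_t\in\mathcal B$ be the word in which the past of $\mathbf X$ ends at time $t$.

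The law of $X(t)$ given $\mathcal D_{t-1}$ differs from the prediction of $\bar g$ by at most $\lambda^Ks_{c_t}(t-1)$ in each coordinate. By the chain rule,

$$\mathbb E\,D\big(P_{\mathbf X|\theta,\mathbf W}\,\big\|\,\bar g[\cdot]\big)\le C\lambda^{2K}\sum_{t=1}^m\mathbb E\,s_{c_t}(t-1)^2. \tag{8}$$

The posterior is a product by Lemma 5. Pinsker's inequality therefore gives, for every $t$,

$$\sum_{c\in\mathcal B}\mathbb E\,s_c(t)^2\le I\big((\zeta_c)_{c\in\mathcal B};\mathbf W,\mathbf X\,\big|\,\theta\big)\le C\lambda^{2K}(l+m). \tag{9}$$

The last inequality holds because the mutual information is at most the expected relative entropy between the laws of the data under $g$ and under $\bar g$.

Let $t>L$. Lemma 5 gives $s_c(t-1)\le s_c(t-1-L)+L\lambda^K/\eta$. Lemma 1(a) and (7) give $\mathbb P(c_t=c\,|\,\mathcal D_{t-1-L})\le m^{-1+2\sigma}$ for large $m$. Combining these with (9),

$$\mathbb E\,s_{c_t}(t-1)^2\le C\lambda^{2K}\big(m^{-1+2\sigma}(l+m)+L^2\big).$$

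Thus (8) is at most

$$CL\lambda^{2K}+C\lambda^{4K}\big(m^{2\sigma}(l+m)+mL^2\big).$$

This tends to zero, since $\lambda^{4K}=O(m^{-4\gamma/h'})$. We can therefore couple $\mathbf X$ with a trace $\bar{\mathbf X}$ whose law given $(\theta,\mathbf W)$ is $\bar g[\cdot]$, so that $\mathbf X=\bar{\mathbf X}$ w.h.p.

***Third Step: The mechanism records the whole tree.*** Fix a profile with $h(g)<h'$. As in (4), w.h.p. all occurring words of length at most $K$ are inner.

A longer word $c\in\mathcal S$ has $g[c]\ge m^{-1+\sigma/2}$ by (6). Lemma 1(d) and the Chernoff bound give $N_{\mathbf X}(c)>\tau$, except with probability $\exp(-m^{\Omega(1)})$. There are at most $r^L=m^{O(1)}$ such words, so $\mathbf X$ is $\mathcal S$-complete w.h.p.

Lemmas 3(b) and 4 now apply as in Theorem 2. Letting $h'\uparrow4\gamma/\beta$ completes the proof. ∎

*Remark.* Letting $\varepsilon\to0$ sufficiently slowly gives Theorems 2 and 3 with vanishing distortion.

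### B. No Privacy Analysis

The next theorem shows that no mechanism can improve these thresholds.

**Theorem 4.** For the interpolated Markov model, if

- $l\ge m^{\beta-o(1)}$ with $\beta>1$, or $l=\beta=\infty$;
- $h_0>h_\beta$;

then there are a constant $C$ and a polynomial-time estimator such that, for every mechanism with distortion at most $\delta$,

$$\mathbb P\big(\hat\Pi(1)\ne\Pi(1),\ h(g_1)\ge h_0\big)\le C\delta+o(1).$$

Neither the estimator nor the $o(1)$ term depends on the mechanism. In particular, at vanishing distortion these users have no privacy.

*Proof.* By shortening the training trace, or by sampling it from $g_1$, we may assume

$$l=\lfloor m^\beta\rfloor,\qquad1<\beta<2,\qquad\beta h_0>4\gamma.$$

In particular, $h_0>2\gamma$. We choose small positive constants in the order $\sigma,\rho,\varphi$, with $\sigma<\eta$. Unindexed $g$, $\mathbf X$ and $\mathbf W$ refer to user 1.

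***First Step: The attack.*** A *test* is a pair $(\nu,h)$, where $\nu\in\mathcal N_{\sigma/3}$ and $h\in[h_0-\sigma,\log r+\sigma]$ is a multiple of $\sigma/2$. It *fits* $g$ if $\Delta(g,\nu)\le\sigma$ and $|h-h(g)|\le\sigma$. There are finitely many tests, and we discard those that fit no profile.

If $h(g)\ge h_0$, the adversary can find a fitting test w.h.p. The empirical transition probabilities of $\mathbf W$, at a large fixed order, are within $\sigma/12$ of $g$ in the distance $\Delta$, by the martingale law of large numbers. The nearest $\nu$ then has $\Delta(g,\nu)\le\sigma/2$. By Lemma 1(c), rounding $-l^{-1}\log\nu[\mathbf W]$ gives a suitable $h$.

Since there are finitely many tests, we may analyze each one separately. Call a word $c$ *typical* if $\big|\log\nu[c]+h|c|\big|\le3\sigma|c|$. If the test fits $g$, long words are typical w.h.p., and every typical word satisfies

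$$e^{-(h+4\sigma)|c|}\le g[c]\le e^{-(h-4\sigma)|c|}. \tag{10}$$

Put

$$k=\left\lceil\frac{\log m}{h-7\sigma}\right\rceil,\qquad L=\left\lfloor\frac{\beta\log m}{h+5\sigma}\right\rfloor,$$

and let $\mathcal E$ be the set of typical words of length $L-k-1$. For small $\sigma$, this length is of order $\log m$, and (10) gives $|\mathcal E|\ge m^{\beta-1-O(\sigma)}$. Since $h_0>2\gamma$ and $\beta h_0>4\gamma$, we can fix $\sigma$ and $\kappa>0$ so that, for every test and all large $m$,

$$m\lambda^{2k}e^{-\sigma k}\ge m^\kappa,\qquad m\lambda^{4k}|\mathcal E|e^{-\sigma k}\ge m^\kappa. \tag{11}$$

Choose $\rho\le1$ so that $(C_1/\eta)^{2\rho}\le e^\sigma$, and so that Hamming balls of radius $2\rho k$ in $\mathcal A^k$ contain at most $e^{\sigma k}$ words.

For a trace $z$, the *window* $z^t$ consists of the last $k$ symbols of its past at time $t$. A time $t\in(k+1,m]$ is a *witness* for $c\in\mathcal A^k$ if

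$$z(t-k-1)=0,\qquad z(t)=1,\qquad d_H(c,z^t)\le\rho k.$$

Let $\mathcal U(z)$ be the set of typical words that have a witness. Then $|\mathcal U(z)|\le me^{\sigma k}$.

For $v\in\mathcal A^L$, let $V(v)=1$ if the first occurrence of $v$ in $\mathbf W$ is followed by the symbol 1, and let $V(v)=0$ otherwise. Define the score

$$S(z)=\frac1{|\mathcal E|}\sum_{c\in\mathcal U(z)}\ \sum_{b\in\mathcal E}\big(V(b0c)-V(b1c)\big). \tag{12}$$

The adversary outputs the pseudonym whose trace has the largest score. This takes polynomial time, because $r^L=m^{O(1)}$.

Suppose the test fits $g$. For typical $c\in\mathcal A^k$, $b\in\mathcal E$ and $i\in\{0,1\}$, Lemma 1(a) and (10) give $g[bic]\ge e^{\sigma L}/(Cl)$. By Lemma 1(d) and a union bound, w.h.p. all these words occur in $\mathbf W$.

***Second Step: The scores concentrate.*** Put $\xi_v=p_v(1)-\mathbb Ep_v(1)$, and write $v_j$ for the suffix of $v$ of length $j$. Define

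$$f(v)=\mathbb Ep_v(1)+\sum_{j<L}w_j\xi_{v_j}\quad(|v|=L),\qquad U_v=\frac1{|\mathcal E|}\sum_{b\in\mathcal E}\sum_{j=k+1}^{L-1}w_j\xi_{(bv)_j}\quad(|v|=k+1).$$

The variable $U_v$ is a function of $\zeta_v$. It has prior mean zero, and $|U_v|\le\lambda^k$.

The words $b0c$ and $b1c$ have the same suffixes of length at most $k$, so those terms cancel in (12). When all the required words occur, $S(z)=S_1(z)+S_2(z)$, where

$$S_1(z)=\sum_{c\in\mathcal U(z)}(U_{0c}-U_{1c}),$$

and $S_2(z)$ is the sum of the terms $\pm(V(v)-f(v))/|\mathcal E|$ over the words $v$ in (12) that occur in $\mathbf W$.

Let $\mathcal F$ be generated by all the actual traces, all the released traces, and user 1's vectors $p_v$ with $|v|\le k$. Given the actual traces, the released traces are independent of the profiles and the training data. Hence the posterior given $\mathcal F$ is the one in Lemma 5, with $\mathcal B=\mathcal A^{k+1}$ and data $\mathbf X$. This is the only property of the mechanism that we use, apart from its distortion.

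Fix $z=\mathbf Z_u$. Given $\mathcal F$, the terms of $S_1(z)$ are independent. Hoeffding's inequality and (11) give

$$\mathbb P\left(\big|S_1(z)-\mathbb E[S_1(z)|\mathcal F]\big|>\frac{m\lambda^{2k}}{\log m}\right)\le2\exp\left(-\frac{m^\kappa}{4\log^2m}\right).$$

For $S_2(z)$, reveal also the vectors $p_v$ with $|v|<L$, and then reveal $\mathbf W$ one symbol at a time. At the first occurrence of $v\in\mathcal A^L$, no earlier training symbol has involved $\zeta_v$. By Lemma 5 with $\mathcal B=\mathcal A^L$, the conditional mean of $V(v)-f(v)$ is at most $C\lambda^{2L}N_{\mathbf X}(v)$ in absolute value. The total drift is therefore at most $Cm\lambda^{2L}=o(m\lambda^{2k})$.

After centering, $S_2(z)$ is a martingale with at most $2|\mathcal U(z)||\mathcal E|$ steps, taken at predictable times. Each step ranges over an interval of length $1/|\mathcal E|$. By Azuma's inequality and the second bound in (11), it exceeds $m\lambda^{2k}/\log m$ in absolute value with probability at most $2\exp(-m^\kappa/\log^2m)$.

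Since $\log n=m^{o(1)}$, a union bound shows that w.h.p., simultaneously for all $u$,

$$S(\mathbf Z_u)=\mathbb E[S_1(\mathbf Z_u)|\mathcal F]+o(m\lambda^{2k}). \tag{13}$$

We need two facts about these means. First, Lemma 5 gives

$$\big|\mathbb E[U_v|\mathcal F]\big|\le C_2\lambda^{2k}N_{\mathbf X}(v),\qquad C_2=2/\eta. \tag{14}$$

Second, suppose that $v$ occurs exactly once in $\mathbf X$, at the end of a past $a$, and is followed by the symbol 1. By Bayes' rule, with expectations on the right taken over the prior of $\zeta_v$,

$$\mathbb E[U_v|\mathcal F]=\frac{\mathbb E[U_v\,g(1|a)]}{\mathbb E[g(1|a)]}\ge w_{k+1}^2\operatorname{Var}(\xi_v)=C_3\lambda^{2k}, \tag{15}$$

where $C_3>0$ is a constant. Indeed, up to an additive constant, $U_v$ and $g(1|a)$ are nonnegative combinations of independent centered variables $\xi$. Both give $\xi_v$ the coefficient $w_{k+1}$, and the denominator is at most one.

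***Third Step: Windows are far apart.*** Call two words of length $k$ *close* if their Hamming distance is at most $2\rho k$. Suppose the test fits $g$. Fix $v\in\mathcal A^k$ and any past. By Lemma 1(a), (10) and the choice of $\rho$,

$$\mathbb P(\text{the next $k$ symbols are close to $v$, and they or $v$ are typical})\le C_1e^{-(h-6\sigma)k}\le\frac{C_1e^{-\sigma k}}m. \tag{16}$$

Call a time $t>k+1$ *regular* if $\mathbf X^t$ is typical and is close to no other window $\mathbf X^s$, $s\le m$. All other times are *irregular*.

We claim that each $t>k+1$ is regular w.h.p. The times $s$ with $|s-t|\ge k$ are handled by applying (16) to the later of the two windows and summing over $s$.

For $0<|s-t|<k$, fix the difference of the two windows modulo $r$, which can be done in at most $e^{\sigma k}$ ways. Each symbol of the later window is then determined by earlier symbols. These times therefore contribute at most $2ke^{\sigma k}(1-\eta)^k\to0$.

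This proves the claim, uniformly in $t$. By Markov's inequality, w.h.p. only $o(m)$ times are irregular.

Next, say that $z\in\mathcal A^m$ *covers* user $u$ if, for some test fitting $g_u$, there are more than $\varphi m$ times $t$ at which $\mathbf X_u^t$ is typical and close to a window of $z$.

Fix $z$, and split the times $t>k$ by their residue modulo $k$. Within one residue class the windows are disjoint. By (16), each one counts with conditional probability at most $C_1e^{-\sigma k}$. Covering requires at least $\varphi m/k-1$ such windows in some class. Summing over the tests, for large $m$,

$$\mathbb P(z\text{ covers }u)\le\sum_{\text{tests}}k\,2^{m/k+1}\big(C_1e^{-\sigma k}\big)^{\varphi m/k-1}\le e^{-\sigma\varphi m/2}. \tag{17}$$

The users are independent, so (17) has two consequences. First, w.h.p. no actual trace $\mathbf X_u$ with $u\ne1$ covers user 1. Second, put $R=\lceil2(1+\log r)/(\sigma\varphi)\rceil$. The probability that some $z\in\mathcal A^m$ covers $R$ users is at most

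$$r^mn^Re^{-R\sigma\varphi m/2}\le n^Re^{-m}\to0.$$

Put $\delta_0=\rho\varphi/3$, and call $\mathbf Z_u$ *heavy* if $d_H(\mathbf X_u,\mathbf Z_u)>\delta_0m$. The expected number of heavy traces is at most $n\delta/\delta_0$. By symmetry, outside an event of probability $(R+1)\delta/\delta_0+o(1)$, the trace $\mathbf Z_1$ is not heavy and no heavy trace covers user 1. We work outside this event.

***Fourth Step: The correct trace has the largest score.*** Call a time $t>k+1$ *damaged* for user $u$ if $\mathbf Z_u$ and $\mathbf X_u$ differ at time $t$, or at time $t-k-1$, or in more than $\rho k$ places of the window at $t$. A trace that is not heavy has at most $(2+1/\rho)\delta_0m\le\varphi m$ damaged times.

We also use the following observation. A single time can be a witness for the window $\mathbf X^t$ of at most one regular time $t$, since two such windows would be close.

Consider first $z=\mathbf Z_1$. Call $t$ *marked* if it is regular and undamaged, with $X(t-k-1)=0$ and $X(t)=1$. Two applications of Azuma's inequality show that w.h.p. at least $\eta^2m/2$ times satisfy the last two conditions. So at least $(\eta^2/2-\varphi-o(1))m$ times are marked.

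For a marked time $t$, the word $c=\mathbf X^t$ lies in $\mathcal U(z)$. The word $0c$ occurs exactly once in $\mathbf X$, followed by 1, and $1c$ does not occur. By (14) and (15), $c$ contributes at least $C_3\lambda^{2k}$ to $\mathbb E[S_1(z)|\mathcal F]$. Different marked times give different words.

Now let $t$ be regular and unmarked, with $\mathbf X^t\in\mathcal U(z)$ and witness $s$. If $s$ were undamaged, $\mathbf X^s$ would be close to $\mathbf X^t$. This would force $s=t$ and make $t$ marked. So $s$ is damaged, and by the observation there are at most $\varphi m$ such times $t$. Applying (14) to these times and to the irregular ones gives

$$\mathbb E[S_1(\mathbf Z_1)|\mathcal F]\ge\big(C_3(\eta^2/2-\varphi)-C_2\varphi-o(1)\big)m\lambda^{2k}. \tag{18}$$

Consider next $z=\mathbf Z_u$ with $u\ne1$. We count the times $t$ with $\mathbf X^t\in\mathcal U(z)$. If $z$ is heavy, there are at most $\varphi m$, because $z$ does not cover user 1. If $z$ is not heavy, each such time is of one of three kinds:

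- It is irregular. There are $o(m)$ of these.
- It is regular, and its window has a damaged witness. There are at most $\varphi m$ of these.
- Its window has an undamaged witness, and so is close to a window of $\mathbf X_u$. There are at most $\varphi m$ of these, because $\mathbf X_u$ does not cover user 1.

In both cases, (14) gives

$$\mathbb E[S_1(\mathbf Z_u)|\mathcal F]\le(2C_2\varphi+o(1))m\lambda^{2k}. \tag{19}$$

Choose $\varphi$ so that $C_3(\eta^2/2-\varphi)>3C_2\varphi$. By (13), (18) and (19), $\mathbf Z_1$ has the strictly largest score.

The estimates that were made for a fixed profile do not involve the mechanism, and dominated convergence averages them over the prior. All other estimates are uniform over mechanisms. This proves the theorem with $C=(R+1)/\delta_0$. ∎

### C. The Exact Limit

Let $H_n(\delta)$ be the supremum of $H(\Pi(1)|\mathbf W,\mathbf Y)$ over all mechanisms with distortion at most $\delta$.

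**Theorem 5.** For the interpolated Markov model, if

- $l=m^{\beta+o(1)}$ with $\beta>1$, or $l=\beta=\infty$;
- $\mathbb P(h(g)=h_\beta)=0$;

then

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{H_n(\delta)}{\log n}=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{H_n(\delta)}{\log n}=\mathbb P\big(h(g)<h_\beta\big).$$

The local mechanisms $\mathsf M_\varepsilon$ attain this limit.

*Proof.* The lower bound follows from (2), using Theorem 3 for $\beta<2$ and Theorem 2 for $\beta\ge2$.

For the upper bound, Theorem 4 and Fano's inequality give

$$\frac{H_n(\delta)}{\log n}\le\mathbb P(h(g)<h_0)+C\delta+o(1)$$

for every $h_0>h_\beta$. Let $\delta\downarrow0$, and then let $h_0\downarrow h_\beta$. ∎

*Remark (worst-case priors).* If $\lambda<r^{-1/2}$, Theorem 2 protects every user under every prior on $\mathcal G$. If $\lambda>r^{-1/2}$, take $f_P$ supported near the uniform vector. Every entropy rate is then close to $\log r>2\gamma$, and by Theorem 4 no user has privacy at vanishing distortion when $l\ge m^2$.

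*Remark (known models).* A user who knows $g$ can choose the nearest $\nu\in\mathcal N_\varepsilon$ and use her true transition law as $q_t$. Her output then has law exactly $\nu[\cdot]$. The proofs of Lemmas 2 and 4 give distortion $O(\varepsilon)$ and full anonymity at every entropy rate. The threshold is thus caused entirely by the user's ignorance of her own model.

## VI. Conclusion

We have found the limits of anonymity at vanishing distortion for users with unknown, unbounded memory. Table I shows the resulting division of the $m$–$l$ plane for the interpolated Markov model. For $h<4\gamma$ it classifies the whole plane, apart from the critical exponents. This includes every user when $\lambda<r^{-1/4}$.

**Table I.** Limits at vanishing distortion, for any fixed $\alpha>0$.

| Entropy rate | Full anonymity | No privacy |
|---|---|---|
| $h<2\gamma$ | every $l$, including $l=\infty$ | never |
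| $2\gamma<h<4\gamma$ | $l\le m^{4\gamma/h-\alpha}$ | $l\ge m^{4\gamma/h+\alpha}$ |
| $h\ge4\gamma$ | not determined here | $l\ge m^{1+\alpha}$ |

Three questions remain open. We have not located the boundary for users with $h\ge4\gamma$ when $l\le m^{1+o(1)}$. Above the threshold, we have shown that a positive distortion is necessary, but we have not found its optimal value. Finally, our converse concerns substitutions, and does not cover mechanisms that insert or delete data points.
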